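# How Loose Pairwise Counterfactual Bounds Can Be: One Logarithm for Every Two Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise counterfactual bound couples each pair of states separately, whereas a causal model must serve all pairs with one random map per step. We determine the worst-case cost of this requirement on $N$ states at every fixed horizon $n$. For the probability that two worlds disagree, the largest ratio of the sharp bound to the pairwise bound is $\Theta((\log N)^{\lfloor n/2\rfloor})$. For general metric costs it is $\Theta((\log N)^{\lceil n/2\rceil})$. When the pairwise bound permits agreement with probability $0.99$, the agreement that a shared mechanism can guarantee is $\exp(-\Theta((\log N)^{1-1/(\lfloor n/2\rfloor+1)}))$. Thus incompatibility compounds over time, but only at every second step. The upper bounds round two consecutive response laws together, using a common tree in one regime and an entropy argument in the other. One family of time-homogeneous models, built from codes and hashed seeds, attains all these orders.

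## 1 Introduction

Transition probabilities leave open how a system would have responded from another state. Sharp counterfactual bounds optimize over the joint laws of these responses. A cheaper calculation solves one transport problem for each pair of states and each time. Anonymous (2026) decides when the two calculations agree and represents the sharp value for three-state models. We ask: *how much does the pairwise value guarantee about the best shared mechanism, and how does that guarantee deteriorate with the horizon?*

One step is well understood. For disagreement, correlated sampling loses at most a factor of two (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). For metric costs the worst factor is $\Theta(\log N)$ (Fakcharoenphol et al., 2004; Karloff et al., 2006; Li & Anantharam, 2019). Applying these results at each time bounds the disagreement ratio by $O((\log N)^{n-1})$. That bound is vacuous when the pairwise disagreement is a constant. In this case independent responses guarantee agreement of order only $1/N$.

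Both guarantees can be improved. The correct orders begin as follows.

| Horizon | Worst disagreement ratio | Guaranteed agreement when pairwise agreement is $0.99$ |
|---|---|---|
| $1$ | $\Theta(1)$ | $\Theta(1)$ |
| $2,3$ | $\Theta(\log N)$ | $\exp(-\Theta(\log^{1/2}N))$ |
| $4,5$ | $\Theta(\log^2N)$ | $\exp(-\Theta(\log^{2/3}N))$ |
| $6,7$ | $\Theta(\log^3N)$ | $\exp(-\Theta(\log^{3/4}N))$ |

**Two regimes, one law.** Theorem 1 gives the worst ratio. Theorem 2 connects the two columns through one scaling variable, for all pairwise agreement probabilities down to $1/N$. Steps come in pairs because noises at different times must be independent, but their laws may be designed together. One law sends the worlds to pairs that the next law can serve at little further cost.

## 2 Shared mechanisms and their worst-case loss

**Model.** Let $S$ have at most $N\ge2$ states, with transition matrices $P_0,\dots,P_{n-1}$. A *response law* $q_t$ is the law of a random map $F_t:S\to S$ with $F_t(x)\sim P_t(x,\cdot)$ for every $x$. A *word* is a sequence of response laws.

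Two worlds start from an entrance distribution $d$ on $S^2$ and evolve by $X_{t+1}=F_t(X_t)$ and $Y_{t+1}=F_t(Y_t)$. The maps and the entrance pair are mutually independent. This is the same-action, untied model of Anonymous (2026), with unrestricted supports.

Put $[K(q)v](x,y)=\mathbb E\,v(F(x),F(y))$ for $F\sim q$. For a terminal cost $g$, the sharp bound is

$$L=\min_{q_0,\dots,q_{n-1}} d^TK(q_0)\cdots K(q_{n-1})g.$$

Let $[T_tv](x,y)$ be the least expectation of $v$ under a coupling of $P_t(x,\cdot)$ and $P_t(y,\cdot)$. The pairwise bound is

$$L_{\rm pair}=d^TT_0\cdots T_{n-1}g\le L.$$

By backward induction, $L_{\rm pair}$ is the least cost of a *stepwise coupling*: one in which each next state has its nominal law given the joint past. Gluing couplings shows that $T_t$ preserves pseudometrics.

Throughout, logarithms are natural and

$$\Lambda=\log N,\qquad j=\lfloor n/2\rfloor.$$

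Constants in $\Theta_n$, $O_n$ and $\Omega_n$ depend only on $n$.

**Theorem 1 (Worst ratio).** *There is an absolute constant $C\ge1$ such that every metric terminal satisfies*

$$L\le(C\Lambda)^{\lceil n/2\rceil}L_{\rm pair},$$

*and the disagreement terminal $g(x,y)=\mathbf 1\{x\ne y\}$ satisfies*

$$L\le2(C\Lambda)^{\lfloor n/2\rfloor}L_{\rm pair}.$$

*For every $n\ge1$, the respective suprema of $L/L_{\rm pair}$ are $\Theta_n(\Lambda^{\lceil n/2\rceil})$ and $\Theta_n(\Lambda^{\lfloor n/2\rfloor})$.*

**Agreement.** For the disagreement terminal, write $A=1-L$ and $A_{\rm pair}=1-L_{\rm pair}$. Thus $A$ is the largest compatible probability that the difference in initial states has no effect at time $n$. Define

$$\Phi_{n,N}(a)=\sup\{\log(1/A):\ A_{\rm pair}\ge e^{-a}\},$$

where the supremum ranges over horizon-$n$ models on at most $N$ states and their entrances.

**Theorem 2 (Agreement law).** *Let $n\ge1$ and $0<a\le\Lambda$. Put $u=a\Lambda^j$ and $R=u^{1/(j+1)}$. Uniformly in $N$ and $a$,*

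$$\Phi_{n,N}(a)=\Theta_n(\min\{u,R\}).$$

*Moreover, there is an absolute constant $c>0$ such that, for all $n\ge2$,*

$$cR-\log(6(j+1))\le\Phi_{n,N}(a)\le24(j+1)(R+1).\tag{1}$$

**Corollary 3 (Additive gaps and growing horizons).** *Fix $0<\varepsilon<1$ and let $N\to\infty$.*

1. *For every fixed $n\ge2$, some models have $A_{\rm pair}\ge1-\varepsilon$ and $A\to0$.*
2. *If $n\le\log\log N/\log\log\log N$, then $A_{\rm pair}\ge1-\varepsilon$ implies $A\ge N^{-o(1)}$.*
3. *At $n=2\lceil\log\log N\rceil$, some models have $A_{\rm pair}\ge1-\varepsilon$ and $A\le N^{-c/3}$.*

Sections 3 and 4 give the upper bounds, and Section 5 gives the matching family. Appendix C assembles the three statements.

**Scope.** The orders are sharp at each fixed horizon. For growing horizons, (1) leaves a factor of order $n$. The construction has large constants and is asymptotic in nature. No upper bound is claimed for directed threshold costs or for worlds taking different actions.

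## 3 Rounding two steps with one tree

We use three known facts about finite spaces.

**(S) Correlated sampling.** Any finite family of distributions $(r_x)$ has a coupling $(V_x)$ with

$$\Pr(V_x=V_y=v)\ge\frac{\min\{r_x(v),r_y(v)\}}{1+\mathrm{TV}(r_x,r_y)}$$

(Angel & Spinka, 2019, equation (3)). Consequently $\Pr(V_x\ne V_y)\le2\,\mathrm{TV}(r_x,r_y)$, and

$$\Pr(V_x=V_y=v)\ge\frac{r_x(v)r_y(v)}{4\bar r_{xy}(v)},\qquad \bar r_{xy}=\frac{r_x+r_y}{2},\tag{2}$$

with $0/0=0$.

**(T) Tree embedding.** Every metric $\rho$ on at most $N$ points admits a random ultrametric $\omega\ge\rho$ with $\mathbb E\omega\le C_0\Lambda\rho$, where $C_0$ is absolute (Fakcharoenphol et al., 2004). By rounding upward, we may take its positive values to be powers of two.

**(U) Ultrametric coupling.** Distributions on an ultrametric space can be coupled simultaneously so that each pair has expected distance at most eight times its optimal transport cost (Li & Anantharam, 2019, Theorem 17).

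Facts (T) and (U) extend to pseudometrics by identifying points at distance zero.

**Lemma 4 (A common tree).** *For any pseudometric $v$, there is a random pair of response laws $(q_0,q_1)$ such that, coordinatewise,*

$$\mathbb E\,K(q_0)K(q_1)v\le32C_0\Lambda\,T_0T_1v.$$

*For any pseudometric $\rho$, there is a random $q_0$ with $\mathbb E\,K(q_0)\rho\le8C_0\Lambda\,T_0\rho$.*

*Proof.* Draw $\omega$ for $\rho$ by (T), and choose $q_0$ by (U). Since $T_0$ is concave, monotone and positively homogeneous,

$$\mathbb E\,K(q_0)\omega\le8\,\mathbb E\,T_0\omega\le8C_0\Lambda\,T_0\rho.\tag{3}$$

This proves the second claim. For the first, take $\rho=T_1v$. It suffices to find $q_1$ with $K(q_1)v\le4\omega$.

Order $S$. For each $x$ except the least state, take the smallest closed $\omega$-ball containing both $x$ and a smaller state. Join $x$ to the least state of that ball. These edges form a spanning tree.

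Inside a ball of diameter $\delta$, following the edges leads to its least state through balls of strictly increasing diameter. Each such diameter is zero or a power of two, so the path has $\omega$-length at most $2\delta$. Hence the tree path between $x$ and $y$ has $\omega$-length at most $4\omega(x,y)$.

Sample $F_1$ from the root outward, using on each edge a coupling optimal for $v$. Every row has its nominal law, and each edge has expected cost equal to its $\rho$-length. The triangle inequality and $\rho\le\omega$ give $K(q_1)v\le4\omega$. □

**Composition.** Apply the lemma to successive pairs of times, taking $v$ to be the pairwise continuation value. Use its second claim for a leftover step. Independent choices give a random word of expected cost at most $(32C_0\Lambda)^{\lceil n/2\rceil}L_{\rm pair}$. Some fixed word does at least as well, and its time noises are independent.

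For disagreement, (S) handles the last step with factor two. The remaining $n-1$ steps need $\lceil(n-1)/2\rceil=j$ logarithmic factors. This proves both upper bounds in Theorem 1.

## 4 Agreement beyond the range of the ratio bound

For large $u$, agreement may be rare under every word. We therefore follow only the successful paths and measure how far their law is from the nominal dynamics.

All random variables in this section are finitely valued. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Let $\mathbf P_{t,x}$ be the nominal law of the future from state $x$ at time $t$. For a random path $\gamma$ and a variable $W$ determining $\gamma_t$, put

$$\Delta_t(\gamma\mid W)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\gamma_{>t}\mid W)\,\|\,\mathbf P_{t,\gamma_t}\big),$$

with $\Delta_n=0$. If $W'$ determines $W$, then

$$\Delta_t(\gamma\mid W')=\Delta_t(\gamma\mid W)+I(\gamma_{>t};W'\mid W).\tag{4}$$

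**Definition 5 (Meetings).** *A meeting from time $s$ is a pair of random paths $(X,Y)$ on times $s,\dots,n$ with $X_n=Y_n$ almost surely. It has bias at most $a$ if*

$$\Delta_t(\gamma\mid X_{\le t},Y_{\le t})\le a\qquad(\gamma\in\{X,Y\},\ s\le t\le n).$$

Let $\mathcal F$ be the set of symmetric functions $S^2\to[0,1]$ equal to one on the diagonal. Every $K(q)$ preserves $\mathcal F$.

**Lemma 6 (Two-step transfer).** *Let $(X,Y)$ be a meeting from time $s\le n-2$ with bias at most $a$, and let $\ell\ge1$ be an integer. There are a convex combination $\mathcal M$ of operators $K(q_s)K(q_{s+1})$ and a meeting $(\hat X,\hat Y)$ from time $s+2$, with bias at most $2\ell a$, such that every $f\in\mathcal F$ satisfies*

$$\mathbb E[-\log\mathcal Mf(X_s,Y_s)]\le\mathbb E[-\log f(\hat X_{s+2},\hat Y_{s+2})]+\frac{6\Lambda}{\ell}+18\ell a+12.$$

**Trade bias for common information.** The proof chains up to $\ell$ copies of the meeting and uses the last path as an anchor. Bias grows at most linearly along the chain. A state has entropy at most $\Lambda$, so for some chain length the two worlds have nearly the same information about the anchor.

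We then fix an assignment of an anchor state to every state. The first response law steers the worlds toward states with the same anchor. The second couples both worlds to that anchor's next move. Appendix A gives the full proof.

**Proof of the upper bound in (1).** Suppose $A_{\rm pair}\ge e^{-a}$. Condition an optimal stepwise coupling on $X_n=Y_n$. The conditioned law has relative entropy at most $a$ with respect to the unconditioned law. By the chain rule and data processing, it is a meeting of bias at most $a$. Its entrance $d'$ satisfies $\mathrm{KL}(d'\|d)\le a$.

Apply Lemma 6 successively $j$ times with the same $\ell$. The final bias is at most $(2\ell)^ja$. If one step remains, apply Lemma 8 of Appendix A with $V=X_n=Y_n$. Its information terms vanish, so this step costs at most $2(2\ell)^ja+\log16$.

Let $f$ be the image of the diagonal indicator under the resulting operators. It is an average of agreement functions of words, so $A\ge d^Tf$. Jensen's inequality gives

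$$-\log d^Tf\le\mathrm{KL}(d'\|d)+\mathbb E_{d'}[-\log f].$$

Since $\sum_{i<j}18\ell(2\ell)^i\le18(2\ell)^j$, we obtain

$$\log(1/A)\le\frac{6j\Lambda}{\ell}+21(2\ell)^ja+12j+3.\tag{5}$$

Put $\theta=(\Lambda/a)^{1/(j+1)}$, so that $R=\Lambda/\theta=a\theta^j$. If $\theta\ge2$, choose $\ell=\lfloor\theta/2\rfloor\ge\theta/4$. Then (5) is at most $24(j+1)(R+1)$.

If $\theta<2$, use independent responses at distinct states. The worlds then move independently until they meet. Writing $p_x$ for the time-$n$ law from $x$, Cauchy–Schwarz gives

$$A\ge\mathbb E_d\sum_zp_x(z)p_y(z)\ge\frac1N\,\mathbb E_d\Big(\sum_z\min\{p_x(z),p_y(z)\}\Big)^2\ge\frac{A_{\rm pair}^2}{N}.$$

Thus $\log(1/A)\le3\Lambda\le6R$. The argument also covers $n=1$. □

## 5 A matching family with one transition matrix

Each round of the construction takes two steps. A pairwise coupling contracts the difference between the worlds in every round. A shared mechanism almost always restores a large difference before the contraction acts.

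Fix integers $k\ge1$ and $r\ge120\beta$, where $\beta=640$. Put $m=rk$, and write $|x|$ for Hamming weight.

**Code.** By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subseteq\mathbb F_2^m$ with $|\mathcal C|\ge2^{m/2}$ and minimum distance greater than $m/10$.

**Samples.** Split the coordinates into $k$ blocks of length $r$. A sample $J$ chooses one uniform coordinate independently from each block. Write $x_J\in\mathbb F_2^k$ for the sampled bits.

**Seeds.** Start with a random $m\times k$ binary matrix $M$ having independent Bernoulli$(\beta/m)$ entries. The laws of all the vectors $Mb$, $b\in\mathbb F_2^k$, are specified by $2^{m+k}$ rational linear equations in the law of $M$. Replace that law by a basic feasible solution. This preserves the law of each $Mb$ and uses at most $2^{2m}$ matrices.

A seed is $\sigma=(M,\mu)$, where the mask $\mu\in\mathbb F_2^m$ is uniform and independent of $M$. It can be encoded in $3m$ bits.

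**Tags.** A tag $\tau=(J,\kappa,v)$ consists of a sample, a $2m$-bit key and a $k$-bit value. It can be encoded in $4m$ bits. A *header* $(\sigma,\tau)$ is therefore encoded by seven elements $z_0,\dots,z_6$ of $\mathbb F_{2^m}$.

For $\kappa=(\alpha,\lambda)\in\mathbb F_{2^m}^2$, let $h_\kappa(\sigma,\tau)$ be the first $k$ bits of $\lambda\sum_iz_i\alpha^i$. Under a uniform key, distinct headers collide with probability at most $6\cdot2^{-m}+2^{-k}\le2^{1-k}$.

**Transitions.** There are coset states $(x+\mathcal C,\tau)$ and data states $(x,\sigma,\tau)$, at most $2^{9m}$ in total.

- *Lift.* From a coset state with tag $\tau$, draw a uniform representative $x$ and an independent seed $\sigma$. Move to $(x,\sigma,\tau)$.
- *Probe.* From $(x,\sigma,\tau)$ with $\sigma=(M,\mu)$, independently draw a sample $J$ and a uniform key $\kappa$. Move to

$$\big(Mx_J+\mu+\mathcal C,\ (J,\kappa,h_\kappa(\sigma,\tau))\big).$$

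The worlds enter at cosets $U+\mathcal C$ and $U+\xi+\mathcal C$, with the same fixed tag. Here $U$ is uniform, and $\xi$ is independent of $U$ with independent Bernoulli$(8/r)$ coordinates.

Call two data states *close* if their headers agree and their data differ in at most $m/20$ positions.

**Proposition 7 (Repeated separation).** *For every $j\ge0$, this rational, time-homogeneous model has the following properties.*

1. *Under every word, the worlds are close at time $2j+1$ with probability at most $5(j+1)e^{-k/160}$.*
2. *There is a stepwise coupling under which the headers agree at time $2j+1$ and the expected data distance is at most $8k(\beta/r)^j$. If $j\ge1$, this coupling makes the worlds agree from time $2j$ onward with probability at least $\exp(-16k(\beta/r)^j)$.*

**Why a shared mechanism cannot adapt.** A realized lift selects one representative for every coset with a given tag. Small-set expansion shows that no selection keeps many random nearby cosets nearby.

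The mechanism could avoid this obstruction by steering the worlds toward specially structured pairs. The seed prevents that. Worlds with different seeds almost always receive different tags, because the key is drawn after the seeds. Worlds with equal seeds receive a fresh random displacement, and only $k$ hash bits of the seed remain in the tag. Appendix B makes this argument precise.

## 6 Related work

**Counterfactual bounds.** Anonymous (2026) supplies the model and the exactness problem that motivate our question. Its growing-state results concern hardness and representation at one step. Haugh & Singal (2023) optimize compatible mechanisms in dynamic models, and Lorberbom et al. (2021) study the limits of a universal one-step coupler. Qi & Xiong (2026) compare sharp and pairwise harm bounds in a two-stage model. We know of no earlier determination of the worst-case loss as a function of the horizon.

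**Transport and metric labeling.** The case $n=1$ of Theorem 1 is known. Its two-step disagreement ratio is essentially the known logarithmic gap for transport over the Hamming cube (Khot & Naor, 2006). Kleinberg & Tardos (2002) round through a tree on the labels, while Archer et al. (2004) glue couplings along a tree on the objects being labeled. Lemma 4 uses one tree for both purposes, since an intermediate state is a label for one step and an object for the next.

**Proof techniques.** Conditioning on success and then applying correlated sampling follows the approach of Holenstein (2009) to parallel repetition. Entropy increments of a random walk control neighboring laws in Benjamini et al. (2015). Conditional copies are a standard device for information inequalities (Zhang & Yeung, 1998). The linear growth of bias in Lemma 9 is analogous to Markov type in Wasserstein spaces (Andoni et al., 2018).

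Code quotients come from Khot & Naor (2006). Lemma 10 is the hypercontractive argument of Khot & Vishnoi (2015) and Bogdanov & Mossel (2011). The additions here are the two-step transfer and a construction that renews this obstruction against every word.

## A Two-step transfer

We repeatedly use Jensen's inequality in the form

$$-\log\sum_ib_i\le\sum_ip_i\log(p_i/b_i),\tag{6}$$

where $b\ge0$ and $p$ is a probability vector.

### A.1 Realizing one step

Fix a transition matrix $P$. When $W$ determines a state $X$, write

$$\delta(X^+\mid W)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X^+\mid W)\,\|\,P(X,\cdot)\big).$$

For a path, data processing bounds this one-step quantity by the corresponding $\Delta_t$.

**Lemma 8 (One-step realization).** *Let $W,V,X^+,Y^+$ be jointly distributed, and let $W$ determine states $X,Y$. There is a response law $q$ for $P$ such that every $f\in\mathcal F$ satisfies*

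$$\mathbb E[-\log K(q)f(X,Y)]\le\mathbb E[-\log f(X^+,Y^+)]+\Gamma,$$

*where*

$$\begin{aligned}\Gamma={}&\delta(X^+\mid W)+\delta(Y^+\mid W)+I(V;W\mid X,X^+)+I(V;W\mid Y,Y^+)\\&+I(X^+;Y^+\mid V,W)+\log16.\end{aligned}$$

*Proof.* Let $\chi(\cdot\mid x,x')$ be the average of the conditional laws of $V$ given $(X,X^+)=(x,x')$ and given $(Y,Y^+)=(x,x')$. Choose undefined conditional laws arbitrarily. Put

$$r_x(v,x')=P(x,x')\chi(v\mid x,x').$$

Couple the marginals $r_x(v)$ by (S). Then draw each $F(x)$ independently from $r_x(\cdot\mid V_x)$. This defines a response law for $P$. By (2), for $x\ne y$,

$$K(q)f(x,y)\ge\sum_{v,x',y'}\frac{r_x(v,x')r_y(v,y')}{4\bar r_{xy}(v)}f(x',y').$$

The inequality also holds for $x=y$, where the left side is one and the right side is at most $1/4$.

Apply (6) with the law of $(V,X^+,Y^+)$ given $W$, and average. Apart from $\mathbb E[-\log f(X^+,Y^+)]$, the resulting bound is

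$$\begin{aligned}&\mathbb E[-\log r_X(V,X^+)]+\mathbb E[-\log r_Y(V,Y^+)]\\&\qquad+\mathbb E\log\bar r_{XY}(V)-H(V,X^+,Y^+\mid W)+\log4.\end{aligned}$$

Its first term is at most

$$\begin{aligned}&\delta(X^+\mid W)+H(X^+\mid W)+H(V\mid X,X^+)+\log2\\&\qquad=\delta(X^+\mid W)+H(V,X^+\mid W)+I(V;W\mid X,X^+)+\log2.\end{aligned}$$

The second term has the symmetric bound. The third is at most $-H(V\mid W)$ by nonnegativity of relative entropy. The entropy terms sum to $I(X^+;Y^+\mid V,W)$. □

### A.2 An anchor path

**Lemma 9 (Anchor).** *Let $n\ge2$, and let $(X,Y)$ be an exchangeable meeting from time one with bias at most $a$. For every integer $\ell\ge1$, one can adjoin a path $Z$ with $Z_n=X_n=Y_n$ such that:*

1. *$\Delta_t(\gamma\mid X_{\le t},Y_{\le t},Z_{\le t})\le\ell a$ for all $t$ and all $\gamma\in\{X,Y,Z\}$;*
2. *$\eta_1+\eta_2\le3\Lambda/\ell+4a$, where*

$$\eta_t=I(Z_{\le t};Y_{\le t}\mid X_{\le t})+I(Z_{\le t};X_{\le t}\mid Y_{\le t}).$$

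*Proof.* Extend $\gamma^0=X$, $\gamma^1=Y$ to a Markov chain of whole paths $\gamma^0,\dots,\gamma^\ell$, with transition kernel $\mathrm{law}(Y\mid X)$. Exchangeability makes this chain stationary and reversible. All its paths have the same endpoint.

Fix $t$, and write $B_i=\gamma^i_{\le t}$ and $C_i=\gamma^i_{>t}$. By (4),

$$I(C_i;B_{i\pm1}\mid B_i)\le a.\tag{7}$$

To bound the bias of $\gamma^i$, start with an interval of two indices containing $i$. Conditioning on their pasts gives bias at most $a$.

Now extend an interval $\mathcal I\ni i$, with right endpoint $p$, by one index. By (4), the bias increases by

$$I(C_i;B_{p+1}\mid B_{\mathcal I})\le I(\gamma^{\mathcal I};B_{p+1}\mid B_p)=I(C_p;B_{p+1}\mid B_p)\le a.$$

The equality is the Markov property at $\gamma^p$. Reversibility gives the same bound for extensions to the left. After $\ell-1$ extensions,

$$\Delta_t(\gamma^i\mid B_0,\dots,B_\ell)\le\ell a.$$

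Hence the first claim holds for $Z=\gamma^p$, for any $1\le p\le\ell$.

Put $h_t(p)=H(B_p\mid B_0)$. The Markov property at $\gamma^1$ and (7) give $I(B_p;B_0\mid B_1)\le a$. By stationarity,

$$I(B_p;B_1\mid B_0)=h_t(p)-h_t(p-1)+I(B_p;B_0\mid B_1).$$

Thus the choice $Z=\gamma^p$ has $\eta_t\le h_t(p)-h_t(p-1)+2a$. Since $h_t(0)=0$ and $h_1(\ell)+h_2(\ell)\le3\Lambda$, averaging over $p$ gives an index satisfying the second claim. □

### A.3 Proof of Lemma 6

Relabel $s$ as zero. Swap the two paths with probability $1/2$. This does not increase the bias, by (4), and it preserves expectations of symmetric functions. We may therefore assume that the meeting is exchangeable.

Write $O=(X_0,Y_0)$. From now on, $X$ and $Y$ denote the paths from time one, which also have bias at most $a$. Adjoin $Z$ by Lemma 9. Reattach $O$ by drawing it from its original conditional law given $(X_1,Y_1)$, using fresh randomness. The law of $(O,X_1,Y_1)$ is unchanged. Put $b=\ell a$.

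**Assign anchors to states.** Let $r_x$ be the average of $\mathrm{law}(Z_1\mid X_1=x)$ and $\mathrm{law}(Z_1\mid Y_1=x)$, with undefined laws chosen arbitrarily. Applying (S) to this family gives a distribution $\pi$ on functions $\zeta:S\to S$.

Given all the preceding variables, draw $\zeta$ from $\pi$ conditioned on

$$\mathcal E=\{\zeta:\ \zeta(X_1)=\zeta(Y_1)=Z_1\}.$$

This event has positive probability by (2). For fixed $(X_1,Y_1)$, different values of $Z_1$ give disjoint events. Hence

$$\begin{aligned}D&:=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta\mid O,X_1,Y_1)\,\|\,\pi\big)\\&=\mathbb E[-\log\pi(\mathcal E)]-H(Z_1\mid X_1,Y_1)\\&\le H(Z_1\mid X_1)+H(Z_1\mid Y_1)-2H(Z_1\mid X_1,Y_1)+\log16\\&=\eta_1+\log16.\end{aligned}\tag{8}$$

The inequality uses (2) exactly as in Lemma 8. With $I_0=I(X_1,Y_1;\zeta\mid O)$, the chain rule also gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta\mid O)\,\|\,\pi\big)=D-I_0\ge0.\tag{9}$$

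By construction, $(O,\zeta)$ is independent of $(X,Y,Z)$ given $(X_1,Y_1,Z_1)$. Adding $(O,\zeta)$ to the conditioning in Lemma 9(1) therefore leaves its bound $b$ unchanged.

**Take a conditional copy.** Draw $(X',Y')$ as a conditionally independent copy of $(X,Y)$ given $(O,\zeta,Z)$. Define

$$G_t=(O,\zeta,Z_{\le t}),\qquad U_t=(X_{\le t},Y_{\le t}),\qquad U'_t=(X'_{\le t},Y'_{\le t}),$$

and let $W_t=(G_t,U_t,U'_t)$. Conditional independence and (4) yield

$$I(X,Y,Z;U'_t\mid G_t)=I(Z_{>t};U'_t\mid G_t)\le\Delta_t(Z\mid G_t,U'_t)\le b.\tag{10}$$

Using (4) again, and the symmetry between the copies,

$$\Delta_t(X\mid W_t)\le2b,\qquad\Delta_t(Y'\mid W_t)\le2b.\tag{11}$$

Also $X_n=Z_n=Y'_n$. We take $(\hat X,\hat Y)$ to be $(X,Y')$ from time two onward. It is a meeting with bias at most $2b$.

**First response law.** For each value of $\zeta$ of positive probability, apply Lemma 8 to the conditional law given $\zeta$. Use $W=O$, successors $(X_1,Y'_1)$ and $V=Z_1$. Call the resulting law $q_0^\zeta$. All costs below are averaged over $\zeta$.

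Since $Z_1=\zeta(X_1)=\zeta(Y'_1)$, the first two information terms vanish. The third is $I(X_1;Y'_1\mid G_1)\le b$, by (10). Moreover,

$$\delta(X_1\mid O,\zeta)=\delta(X_1\mid O)+I(X_1;\zeta\mid O)\le a+I_0.$$

The same bound holds for $Y'_1$, because $(O,\zeta,Y'_1)$ has the law of $(O,\zeta,Y_1)$. The first step thus costs

$$\Gamma_0\le2a+2I_0+b+\log16.$$

**Second response law.** Conditionally on $\zeta$, apply Lemma 8 with $W=W_1$, current pair $(X_1,Y'_1)$, successors $(X_2,Y'_2)$ and $V=Z_2$. This defines $q_1^\zeta$. By (11), the two $\delta$ terms total at most $4b$.

Since $(\zeta,X_1)$ determines $Z_1$, and $W_1$ includes $\zeta$,

$$\begin{aligned}I(Z_2;W_1\mid\zeta,X_{\le2})&\le I(Z_2;W_1\mid Z_1,X_{\le2})\\&=I(Z_2;Y_1\mid Z_1,X_{\le2})+I(Z_2;O,\zeta\mid Z_1,U_1,X_2)\\&\qquad+I(Z_2;U'_1\mid G_1,U_1,X_2)\\&\le I(Z_{\le2};Y_{\le2}\mid X_{\le2})+0+b.\end{aligned}$$

The last line uses (10). The symmetric calculation applies to $Y'$, so the first two information terms total at most $\eta_2+2b$. The third satisfies

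$$I(X_2;Y'_2\mid Z_2,W_1)\le I(U_2;U'_2\mid G_2)\le b.$$

Therefore

$$\Gamma_1\le\eta_2+7b+\log16.$$

**Average the assignments.** Choose arbitrary response laws for unused values of $\zeta$, and set

$$\mathcal M=\sum_\zeta\pi(\zeta)K(q_0^\zeta)K(q_1^\zeta).$$

Apply (6) to this sum with the law of $\zeta$ given $O$. By (9), this adds $D-I_0$ to the cost. Then apply the first-step bound to $K(q_1^\zeta)f$ and the second-step bound to $f$. Using $I_0\le D$, (8) and Lemma 9(2), the total cost is

$$\begin{aligned}D-I_0+\Gamma_0+\Gamma_1&\le2(\eta_1+\eta_2)+2a+8b+4\log16\\&\le6\Lambda/\ell+18\ell a+12.\end{aligned}$$

This proves the lemma. □

## B Analysis of the matching family

### B.1 Selecting representatives separates nearby cosets

A *section* is a map $\psi:\mathbb F_2^m\to\mathbb F_2^m$ that is constant on cosets of $\mathcal C$ and satisfies $\psi(x)\in x+\mathcal C$.

Let $U$ be uniform, and let $\xi$ be independent of $U$ with independent Bernoulli$(\nu)$ coordinates, where $\nu\le1/2$. The small-set expansion theorem states that every set $B$ of density $\alpha$ satisfies

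$$\Pr(U\in B,\ U+\xi\in B)\le\alpha^{1/(1-\nu)}\tag{12}$$

(O'Donnell, 2014, Section 9.5).

**Lemma 10 (Sections).** *If $8/r\le\nu\le1/120$, every section satisfies*

$$\Pr\big(|\psi(U)+\psi(U+\xi)|\le m/20\big)\le2^{1-4k}.$$

*Proof.* Since $m/20\ge6\,\mathbb E|\xi|$, a Chernoff bound gives

$$\Pr(|\xi|>m/20)\le2^{-m/20}\le2^{-4k}.$$

The vectors $\xi$ and $\psi(U)+\psi(U+\xi)$ lie in the same coset. If both have weight at most $m/20$, the minimum distance of $\mathcal C$ forces them to be equal. In that case $U$ and $U+\xi$ belong to the same set

$$B_z=\{x:\ x+\psi(x)=z\},\qquad z\in\mathcal C.$$

Each $B_z$ has density $1/|\mathcal C|$. Summing (12) over $z$ gives at most $|\mathcal C|^{-\nu/(1-\nu)}\le2^{-\nu m/2}\le2^{-4k}$. □

For $b\in\mathbb F_2^k$ of weight $s$, the vector $Mb$ has independent Bernoulli$(\nu_s)$ coordinates, where

$$\nu_s=\frac{1-(1-2\beta/m)^s}{2},\qquad\frac{\beta s}{2m}\le\nu_s\le\frac{\beta s}{m}\le\frac1{120}.\tag{13}$$

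In particular, Lemma 10 applies to $\xi=Mb$ whenever $s\ge k/40$.

### B.2 Proof of Proposition 7(1)

Fix any word. Let $E_i$ be the event that the worlds are close at time $2i+1$. For each tag $\tau$, the data component of the realized map $F_{2i}$ defines a section $\psi_\tau$. Conditioning on $F_0$ and applying Lemma 10 gives $\Pr(E_0)\le2^{1-4k}$.

Fix $i\ge1$. Let $x,y$ be the data at time $2i-1$, and let $(M,\mu)$ be the first world's seed at that time. Let $(J,\kappa)$ be the sample and key in its next tag. Conditional on both worlds' past, $(J,\kappa)$ has its nominal law.

Let $D_i$ be the event that at least one of the following occurs:

- The headers at time $2i-1$ differ but have the same hash under $\kappa$.
- The data satisfy $|x+y|>m/20$, but $|x_J+y_J|<k/40$.

The first has probability at most $2^{1-k}$. For the second, condition on data with $|x+y|>m/20$. The sampled weight is then a sum of independent indicators with mean greater than $k/20$. A Chernoff bound gives

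$$\Pr(D_i)\le2^{1-k}+e^{-k/160}.$$

Suppose $E_i$ occurs but neither $E_{i-1}$ nor $D_i$ does. The tags at time $2i$ must agree, so both worlds used the same sample and key and obtained the same hash value. Outside $D_i$, their previous headers therefore agree. In particular, both used the seed $(M,\mu)$.

Since $E_{i-1}$ fails, we have $|x+y|>m/20$, and hence $|x_J+y_J|\ge k/40$. It follows that

$$\big|\psi_{(J,\kappa,v)}(Mb+\mu)+\psi_{(J,\kappa,v)}(Mb'+\mu)\big|\le m/20\tag{14}$$

for some $b,b',v\in\mathbb F_2^k$ with $|b+b'|\ge k/40$.

We bound the unconditional probability of (14) for each *fixed* triple $(b,b',v)$. The first world alone follows the nominal Markov chain. Thus $(M,\mu)$ has the seed law and is independent of $(J,\kappa)$. The map $F_{2i}$ is independent of all these variables.

Condition on $(J,\kappa,F_{2i})$. The section in (14) is now fixed. The vector $Mb+\mu$ is uniform and independent of $M(b+b')$. By (13) and Lemma 10, (14) has probability at most $2^{1-4k}$.

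A union bound over at most $2^{3k}$ triples yields

$$\Pr(E_i)\le\Pr(E_{i-1})+2^{2-k}+e^{-k/160}.$$

Summing over $i\le j$ proves the claim. □

### B.3 Proof of Proposition 7(2)

We maintain equal tags and a vector $e_i$ representing the difference of the cosets at time $2i$. Initially $e_0=\xi$, so $\mathbb E|e_0|=8k$.

At a lift, choose representatives $x$ and $x+e_i$, with $x$ uniform in the first coset, and use a common seed. At the following probe, use a common sample and key. Each world has its nominal transition law given the entire past, so this is a stepwise coupling. The tags remain equal, and we may take

$$e_{i+1}=M(e_i)_J.$$

The matrix $M$ is independent of $(e_i,J)$. Put $s_i=|(e_i)_J|$. By (13),

$$\mathbb Es_i=\mathbb E|e_i|/r,\qquad\mathbb E|e_{i+1}|\le\beta\,\mathbb Es_i.$$

Hence $\mathbb E|e_j|\le8k(\beta/r)^j$, which proves the distance claim.

For $j\ge1$, use $1-\nu\ge e^{-2\nu}$ for $\nu\le1/2$, followed by Jensen's inequality:

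$$\Pr(e_j=0)=\mathbb E(1-\nu_{s_{j-1}})^m\ge\exp(-2\beta\,\mathbb Es_{j-1})\ge\exp\big(-16k(\beta/r)^j\big).$$

On this event the worlds agree from time $2j$ onward. □

## C Parameter choices and completion of the proofs

### C.1 The lower bound in (1)

Let $j\ge1$ and $k=\lfloor10^{-6}R\rfloor$. Set $c=10^{-6}/160$. If $k=0$, the asserted lower bound is negative and there is nothing to prove.

Otherwise take $r=\lfloor\Lambda/(7k)\rfloor$. Since $R\le\Lambda$, we have $r\ge120\beta$ and $r\ge\Lambda/(8k)$. The model has at most $2^{9rk}\le N$ states. At both horizons $2j$ and $2j+1$, Proposition 7(2) gives

$$\log(1/A_{\rm pair})\le16k\left(\frac{5120k}{\Lambda}\right)^j\le\frac{R^{j+1}}{\Lambda^j}=a.$$

Agreement at either horizon implies closeness at time $2j+1$, after appending an arbitrary response law if necessary. Proposition 7(1) therefore gives

$$\log(1/A)\ge k/160-\log(5(j+1))\ge cR-\log(6(j+1)).$$

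### C.2 Proof of Theorem 2

**Upper bound.** If $A_{\rm pair}\ge e^{-a}$, then $L_{\rm pair}\le a$. Section 3 gives $L\le2C^ju$.

When $2C^ju\le1/2$, it follows that $\log(1/A)\le4C^ju$, and $\min\{u,R\}=u$. Otherwise $R+1=O_n(\min\{u,R\})$, so the bound of Section 4 suffices.

**Lower bound.** A two-state identity chain with diagonal entrance mass $e^{-a}$ shows that $\Phi_{n,N}(a)\ge a$. This settles $n=1$. For $n\ge2$, put

$$R_0=2c^{-1}\log(6(j+1)).$$

If $R\ge R_0$, (1) gives $\Phi_{n,N}(a)\ge cR/2$. If $\Lambda<R_0$, then $\Phi_{n,N}(a)\ge a\ge u/R_0^j$.

It remains to treat $R<R_0\le\Lambda$. Put $a_0=R_0^{j+1}/\Lambda^j$, so that $a<a_0\le\Lambda$. Appendix C.1 supplies a model with

$$A_{\rm pair}\ge e^{-a_0},\qquad L\ge1/2.\tag{15}$$

Keep its entrance with probability $\lambda=a/a_0$, and otherwise start both worlds in the same state. By convexity, the new pairwise agreement is at least

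$$1-\lambda+\lambda e^{-a_0}\ge e^{-a}.$$

The new sharp disagreement is at least $\lambda/2$. Thus $\Phi_{n,N}(a)\ge u/(2R_0^{j+1})$. □

### C.3 The lower bounds in Theorem 1

The ratio is always at least one, so it suffices to take $N$ large in terms of $n$.

For disagreement and $n\ge2$, the model in (15) has $L_{\rm pair}\le a_0$, and $L_{\rm pair}>0$ by Section 3. Its ratio is at least $1/(2a_0)=\Omega_n(\Lambda^j)$. This also proves the metric claim for even $n$. The disagreement claim for $n=1$ is immediate.

For a metric terminal and $n=2j+1$, use Section 5 with

$$k=\lceil160\log(10(j+1))\rceil,\qquad r=\lfloor\Lambda/(7k)\rfloor.$$

Give data states with equal headers the distance $|x+y|/m$. Give every other distinct pair distance one. This is a metric. Proposition 7 yields

$$L\ge\frac1{40},\qquad L_{\rm pair}\le\frac8r\left(\frac\beta r\right)^j.$$

Hence $L/L_{\rm pair}=\Omega_n(\Lambda^{j+1})$. □

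### C.4 Proof of Corollary 3

Take $a=-\log(1-\varepsilon)$. For fixed $n\ge2$, we have $R\to\infty$, so Appendix C.1 proves the first claim.

If $n\le\log\Lambda/\log\log\Lambda$, then $R\le\Lambda(\log\Lambda)^{-2+o(1)}$. The upper bound $24(j+1)(R+1)$ is therefore $o(\Lambda)$, which proves the second claim.

If $j=\lceil\log\Lambda\rceil$, then $R\ge(1-o(1))\Lambda/e$. For large $N$, the model of Appendix C.1 has $\log(1/A)\ge c\Lambda/3$. This proves the third claim. □
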